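# Exact Orders of the Gain over the Empirical Distribution Function on a Cube, for Every Dimension and Modulus of Continuity

Claude

*Autonomous unpublished manuscript*

## Abstract

The beta kernel estimator of a cumulative distribution function (CDF) improves on the mean integrated squared error of the empirical distribution function when the density is smooth. We determine how far such an improvement can go. Consider all densities on $[0,1]^d$ with a known modulus of continuity $\omega$, where $\omega(t)$ is nondecreasing and $\omega(t)/t$ is nonincreasing. Let $h$ solve $nh\omega(h)^2=1$. The largest reduction in error that can be guaranteed over this class has exact order
$$n^{-2}\int_h^1\frac{\log^{2d}(t/h)}{t\,\omega(t)^2}\,dt .$$
It is attained by an explicit estimator that compares local maxima of histograms. For linear estimators, the exponent $2d$ becomes $2d-1$. Beta kernels with nonrandom parameters guarantee at most a multiple of $n^{-2}\omega(h)^{-2}$. For densities that are only bounded by a constant larger than one, the three orders, multiplied by $n^2$, are $(\log n)^{2d+1}$, $(\log n)^{2d}$ and $O(1)$. We also characterize the moduli for which the beta kernel has the optimal order.

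**Keywords:** Distribution function estimation, Beta kernel, Deficiency, Second-order minimax bound, Modulus of continuity.

## Introduction

The empirical distribution function (EDF) is the benchmark for estimators of a CDF. Smoothing typically improves only the second term of its mean integrated squared error (MISE). Such improvements are often expressed as a deficiency, the number of additional observations that the EDF needs to catch up (see (1-3)).

For data with bounded or half-bounded support, asymmetric kernels were introduced for densities by Chen (4) and later adapted to CDFs (5-7). Mansouri et al. (7) proposed a beta kernel estimator (BTKE) on $(0,1)$. When the CDF has two bounded derivatives, it reduces the error of the EDF by a term of order $n^{-4/3}$. They also compared a larger family of beta kernels numerically. It is natural to ask whether another kernel, or any other estimator, can do better, and what remains of the improvement when the density is rougher.

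The closest earlier results are those of Golubev and Levit (8) and Efromovich (9), who obtained sharp second-order minimax bounds for classes of smooth univariate distributions. Without smoothness, Chacón et al. (10) showed that the sinc kernel, at a suitable bandwidth, improves on the EDF for each square integrable density with finite mean. They did not give a uniform rate.

In this paper, we find the exact order of the best uniform improvement on $[0,1]^d$, for every $d$ and every modulus of continuity satisfying Assumption 1 below. We do the same for linear estimators and bound the whole beta kernel family. The three answers have the same order for Hölder classes and separate for rougher classes. The estimators use knowledge of the modulus, and we determine orders, not constants.

The exponent $2d+1$ that we obtain for bounded densities is also the exponent in the small ball problem for the Brownian sheet with $d+1$ parameters. That problem was solved for two parameters by Talagrand (11). In general, one bound is due to Dunker et al. (12), and the matching bound was obtained recently by Bilyk et al. (13). This analogy, together with Levit's work on second-order risk under parameter restrictions (14), suggested our result, but none of these theorems is used. Our estimator is a correction of the EDF in the manner of Stein (15). Controlling differences of neighbouring maxima by the growth of their average is an idea of Dekking and Host (16) for branching random walks. The bound for arbitrary estimators uses the integration by parts behind the van Trees inequality (17).

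Throughout the paper, $c$ and $C$ denote positive constants that depend only on $d$ and $\omega$, and $n$ is sufficiently large. We write $a\asymp b$ if $cb\le a\le Cb$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ with Lebesgue measure.

## Materials and Methods

### The gain over the EDF

Let $X_1,\dots,X_n$ be independent with law $P$, density $f$ and CDF $F$ on $[0,1]^d$. Let $P_n$ be the empirical measure and $F_n$ the EDF. We make two assumptions.

**Assumption 1.** The function $\omega:(0,1]\to(0,\infty)$ is nondecreasing, and $\omega(t)/t$ is nonincreasing.

**Assumption 2.** The density belongs to the class $\mathcal F_\omega$ of densities satisfying $|f(x)-f(y)|\le\omega(\|x-y\|_\infty)$ for all $x\ne y$.

We do not require $\omega(0+)=0$. Every $f\in\mathcal F_\omega$ is bounded by $M=1+\omega(1)$. Define the gain of an estimator $\hat F$ and the best guaranteed gain by
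$$G(\hat F,f)=n^2\left\{E\|F_n-F\|^2-E\|\hat F-F\|^2\right\},\qquad \Gamma_n=\sup_{\hat F}\inf_{f\in\mathcal F_\omega}G(\hat F,f).$$
When $G=o(n)$, the deficiency of the EDF is asymptotically $G/\int F(1-F)$.

Let $\Gamma_n^{\rm lin}$ be the same supremum over linear estimators $n^{-1}\sum_iK(x,X_i)$, where the measurable function $K$ may depend on $n$. Let $\Gamma_n^{\rm beta}$ be the supremum over the estimators
$$\hat F_{a,b}(x)=\frac1n\sum_{i=1}^n\prod_{j=1}^d\bar K_B\Big(X_{ij};\frac{x_j}b+a,\frac{1-x_j}b+a\Big),$$
where $a\ge0$ and $b>0$ are nonrandom and $\bar K_B$ is the beta survival function. For $d=1$, the BTKE corresponds to $a=b^2$ and Chen's kernel to $a=1$. All the kernels compared in (7) belong to this family.

Let $h=h_n$ be the solution of $nh\omega(h)^2=1$. Then $c/n\le h\le Cn^{-1/3}$. Put
$$\Lambda_m=\int_h^1\frac{\log^m(t/h)}{t\,\omega(t)^2}\,dt.$$
Choose the integer $k$ with $2^{-k-1}<h\le2^{-k}$, and let $\mathcal L$ be the set of powers of two in $[1,k]$. For $L\in\mathcal L$, write $t_L=2^{L-k}$ and $\omega_L=\omega(t_L)$.

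**Lemma 1 (Discretization).** For $m\in\{2d-1,2d\}$ and any fixed power of two $L_0$,
$$c\,\omega(h)^{-2}\le\Lambda_m\asymp\sum_{L\in\mathcal L}\frac{L^{m+1}}{\omega_L^2}\asymp\sum_{L\in\mathcal L,\ L_0\le L\le k/4}\frac{L^{m+1}}{\omega_{2L}^2},$$
where the constants in the last relation also depend on $L_0$.

**Proof.** Substitute $t=2^{s-k}$. The function $w(s)=\omega(2^{s-k})^{-2}$ is nonincreasing, and $w(s+1)\ge w(s)/4$. The range $L/2\le s\le L$ contributes at least $cL^{m+1}w(L)$. The range $L\le s\le\min(2L,k)$ contributes at most $CL^{m+1}w(L)$. The range $s\le1$ contributes at most $Cw(1)$, and $w(1)\asymp\omega(h)^{-2}$. This proves the first two relations.

Each term of the first sum is at most $2^{m+1}$ times its predecessor. For bounded $L$, it is also at most a constant times its successor. Deleting a bounded number of terms at either end therefore preserves the order. ∎

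For an integrable function $e$, write $e^*(y)=\int_{x\ge y}e(x)\,dx$, with the coordinatewise order. By Fubini's theorem,
$$\langle F_n-F,e\rangle=(P_n-P)e^*.\tag{1}$$

### An estimator based on local maxima

Let $L_0$ be a power of two, depending only on $d$ and $\omega$, which is large enough for the estimates below. Fix $L\in\mathcal L$ with $L_0\le L\le k/4$, and put
$$j_0=k-2L,\qquad j_1=k-L+2,\qquad N=2^{\lfloor L/(2d)\rfloor},\qquad \ell=(\log N)^{d-1}\asymp L^{d-1}.$$

*The first coordinate.* Let $\mathcal D_j$ be the set of dyadic intervals of length $2^{-j}$. Let $\mathcal I_L$ be the union of the $L$ families $\mathcal D_j$ with $j_0\le j<k-L$. For $I\in\mathcal I_L$, let $A=A(I)$ and $B=B(I)$ be the second and seventh eighths of $I$.

Let $\psi_I$ equal $1$ on the middle half of $I$, $-1$ on its outer quarters, and zero elsewhere. This is the difference of the Haar functions of the two halves of $I$. Hence the $\psi_I$ are orthogonal, also across different $L$, and $\|\psi_I\|^2=|I|$. The function $\psi_I^*$ vanishes outside $I$ and is bounded by $|I|/4$. It is at least $|I|/8$ on $A$ and at most $-|I|/8$ on $B$.

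*The other coordinates.* Divide $[0,1]$ into $N$ equal intervals. Let $\chi_q$ equal $1/(q'-q)$ on the $q'$th interval for $q'\ne q$, and zero on the $q$th. Bounds on harmonic sums give $|\chi_q^*|\le2N^{-1}\log N$ everywhere. If $q\le N-\sqrt N$, they also give $\chi_q^*\ge(2N)^{-1}\log N$ on the $q$th interval.

Let $\mathcal Q$ consist of the grid cubes $Q\subset[0,1]^{d-1}$ whose indices are all at most $N-\sqrt N$. Let $\chi_Q$ be the corresponding tensor product. For $d=1$, there is a single $Q$, with $|Q|=\chi_Q=1$. Hilbert's inequality (18) states that the matrix with zero diagonal and other entries $1/(q'-q)$ has operator norm at most $\pi$. Consequently, for any real coefficients,
$$\Big\|\sum_{I,Q}g_{I,Q}\,\psi_I\otimes\chi_Q\Big\|^2\le\pi^{2d-2}\sum_{I,Q}|I||Q|\,g_{I,Q}^2.\tag{2}$$

Put $\phi_{I,Q}=\psi_I^*\otimes\chi_Q^*$. We have $|P\phi_{I,Q}|\le C\ell|I|^2|Q|$ and $|I|\le2^{-k/2}\to0$. Therefore, for large $n$,
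$$\phi_{I,Q}-P\phi_{I,Q}\ \begin{cases}\ge\ \ 2^{-d-3}\ell|I||Q|&\text{on }A\times Q,\\ \le-2^{-d-3}\ell|I||Q|&\text{on }B\times Q.\end{cases}\tag{3}$$
The omitted cubes have total volume at most $CN^{-1/2}$, so
$$\sum_{Q\in\mathcal Q}P([0,1]\times Q)\ge3/4.\tag{4}$$

*The estimator.* A cell is a set $J\times Q$ with $J\in\mathcal D_{j_1}$. Put
$$\nu=(n-1)2^{-j_1}|Q|\ge2^{L/2-3}\omega(h)^{-2},\qquad T=\lceil384M\nu\omega_{2L}/L\rceil.\tag{5}$$
For $L\ge L_0$ we have $\nu\omega_{2L}/L\ge1$, and hence $T\le C\nu\omega_{2L}/L$.

Let $Z_{A,Q}$ be the largest number of observations in a cell contained in $A\times Q$, and define $Z_{B,Q}$ likewise. Let $g_{I,Q}$ be $(Z_{A,Q}-Z_{B,Q})/T$, truncated to $[-1,1]$. The proposed estimator is
$$\hat F^{\max}=F_n-\frac{c_0}n\sum_{L\in\mathcal L,\ L_0\le L\le k/4}\frac{L^d}{\omega_{2L}}H_L,\qquad H_L=\sum_{I\in\mathcal I_L}\sum_{Q\in\mathcal Q}g_{I,Q}\,\psi_I\otimes\chi_Q,$$
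where $c_0$ is a constant chosen below.

The next lemma explains the use of maxima. Across $L$ scales, neighbouring maxima of a bounded function typically differ by $O(1/L)$. For neighbouring means, orthogonality gives only $O(1/\sqrt L)$.

**Lemma 2 (Local maxima).** Let $z_J\in\mathbb R$ and $f_J\in[0,M]$ be given for $J\in\mathcal D_{j_1}$. Define
$$z_I=\max_{J\subset I}z_J,\qquad \delta_I=\max_{J\subset I}|z_J-f_J|,\qquad m_j=\sum_{I\in\mathcal D_j}|I|z_I,\qquad\bar\delta=\sum_{I\in\mathcal D_{j_0}}|I|\delta_I.$$
Let $J(I)\subset A(I)$ be the leftmost interval at which $z_{A(I)}$ is attained. Then, for every $\varepsilon>0$,
$$\sum_{I\in\mathcal I_L}|I|f_{J(I)}\mathbf 1\{|z_A-z_B|<\varepsilon\}\ge L(m_{j_1}-\bar\delta)-24\Big(1+\frac M\varepsilon\Big)(m_{j_0}-m_{j_1}).$$

**Proof.** Put $s_I=(z_I-z_A)+(z_I-z_B)$. The difference between $z_I$ and the maximum over any eighth of $I$ is nonnegative. Summing over all eighths gives
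$$\sum_{I\in\mathcal D_j}|I|s_I\le8(m_j-m_{j+3}).$$
The sequence $m_j$ is nonincreasing, so telescoping gives $\sum_{I\in\mathcal I_L}|I|s_I\le24(m_{j_0}-m_{j_1})$.

Now $f_{J(I)}\ge z_I-s_I-\delta_I$ and $|z_A-z_B|\le s_I$. Thus
$$f_{J(I)}\mathbf 1\{|z_A-z_B|<\varepsilon\}\ge z_I-\delta_I-(1+M/\varepsilon)s_I.$$
Multiply by $|I|$ and sum. At each level $j$, we have $m_j\ge m_{j_1}$ and $\sum_{I\in\mathcal D_j}|I|\delta_I\le\bar\delta$. ∎

**Proposition 1 (Attainable gain).** Under Assumptions 1 and 2, a suitable $c_0$ gives $G(\hat F^{\max},f)\ge c\Lambda_{2d}$.

**Proof.** Fix $L$ and $Q$. Let $f_J$ be the mean of $f$ on $J\times Q$. Let $\nu z_J$ be the number of $X_1,\dots,X_{n-1}$ in this cell, so that $Ez_J=f_J$.

We use Bernstein's maximal inequality ((19), Corollary 2.6). If $m$ binomial variables have means at most $w$, the expected maximum of their absolute deviations from their means is at most $\sqrt{2w\log 2m}+\log 2m$. Each interval of $\mathcal D_{j_0}$ contains $2^{L+2}$ intervals $J$. By Eq. (5),
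$$E\bar\delta\le\sqrt{2M(L+3)/\nu}+(L+3)/\nu\le\min\{1/8,\omega(h)\}.$$
Also $Em_{j_1}=P([0,1]\times Q)/|Q|$. By Assumption 2,
$$E(m_{j_0}-m_{j_1})\le\omega_{2L}+E\bar\delta\le2\omega_{2L}.$$
Apply Lemma 2 with $\varepsilon=T/\nu\ge384M\omega_{2L}/L$, and sum over $Q$ using Eq. (4). This gives
$$\sum_{I,Q}|I||Q|\,E\big[f_{J(I)}\mathbf 1\{|z_A-z_B|<T/\nu\}\big]\ge\frac{3L}4-\frac L8-48\omega(1)-\frac L8\ge\frac L4.\tag{6}$$

Now fix $I$ and $Q$ and omit them from the notation. Let $g'$ be $g$ computed from the first $n-1$ observations, with the same $T$. Since $g$ is symmetric in the observations and $g'$ is independent of $X_n$,
$$E[g\,(P_n-P)\phi]=E[(\phi(X_n)-P\phi)(g-g')].$$
The difference $g-g'$ is nonnegative if $X_n\in A\times Q$, nonpositive if $X_n\in B\times Q$, and zero otherwise. By Eq. (3), the integrand is always nonnegative.

If $|z_A-z_B|<T/\nu$ and $X_n\in J(I)\times Q$, then $g-g'=1/T$, because the counts and $T$ are integers. Given the first $n-1$ observations, $X_n$ falls in this cell with probability $\nu f_{J(I)}/(n-1)$. Eqs. (1), (3) and (6) therefore give
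$$E\langle F_n-F,H_L\rangle\ge2^{-d-3}\ell\,\frac{\nu}{(n-1)T}\,\frac L4\ge\frac{c_1L^{d+1}}{n\,\omega_{2L}}$$
for a constant $c_1>0$.

The $H_L$ are orthogonal, and Eq. (2) gives $\|H_L\|^2\le\pi^{2d-2}L$. Taking $c_0=c_1\pi^{2-2d}$ and expanding the square, we obtain
$$G(\hat F^{\max},f)\ge c_0c_1\sum_LL^{2d+1}\omega_{2L}^{-2}.$$
Lemma 1 completes the proof. ∎

**Remark 1 (Proper estimates).** The CDFs with density at most $M$ form a closed convex subset of $L^2$ that contains $F$. Projecting $\hat F^{\max}$ onto this set gives an absolutely continuous CDF and cannot increase the error.

**Proposition 2 (Attainable linear gain).** Under Assumption 1, $\Gamma_n^{\rm lin}\ge c\Lambda_{2d-1}$.

**Proof.** Put $\eta_I=\mathbf 1_A-\mathbf 1_B$. Define $\tilde H_L$ in the same way as $H_L$, with coefficients
$$\tilde g_{I,Q}=P_n(\eta_I\otimes\mathbf 1_Q)/(|I||Q|).$$
The functions $\eta_I$ and $\mathbf 1_A-\mathbf 1_I/8$ have mean zero, are supported in $I$, and are constant on its eighths. Each of these two systems therefore splits into three orthogonal systems, according to the level modulo three.

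Average $f$ over $Q$ in the last $d-1$ coordinates, and subtract from the result its mean on each interval of $\mathcal D_{j_0}$. The remaining function is bounded by $\omega_{2L}$. Bessel's inequality gives $\sum_I|I|(E\tilde g_{I,Q})^2\le\omega_{2L}^2$. Also,
$$\sum_I|I|\operatorname{Var}(\tilde g_{I,Q})\le LM/\nu\le\omega_{2L}^2.$$
By Eq. (2), $E\|\tilde H_L\|^2\le C\omega_{2L}^2$.

Next, $\|\sum_I\mathbf 1_{A(I)}-L/8\|\le3\sqrt L$. Eqs. (1), (3) and (4) give
$$E\langle F_n-F,\tilde H_L\rangle\ge\frac{c\ell}n\sum_{I,Q}P(A\times Q)\ge\frac{c\ell}n\Big(\frac{3L}{32}-3M\sqrt L\Big)\ge\frac{cL^d}n.$$
For small $c_2>0$, the linear estimator $F_n-c_2n^{-1}\sum_LL^d\omega_{2L}^{-2}\tilde H_L$ thus has gain at least $c\sum_LL^{2d}\omega_{2L}^{-2}$. Apply Lemma 1. ∎

### Bounds for arbitrary and linear estimators

We first distribute the permitted oscillation of the density among the scales.

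**Lemma 3 (Amplitudes).** There are numbers $0<\alpha_L\le1$, $L\in\mathcal L$, with the following properties.

(i) For $m\in\{2d-1,2d\}$, we have $\sum_LL^{m+1}\alpha_L^{-2}\le C\Lambda_m$.

(ii) Suppose that each $u_L$ is continuous, is multilinear on the dyadic cubes of side $t_L/2$, and satisfies $\|u_L\|_\infty\le\alpha_L$. Put $u=\sum_Lu_L$. Then $e^u/\int e^u$ and $1+u-\int u$ belong to $\mathcal F_\omega$, and $|u-\int u|\le1/2$.

**Proof.** Put $\alpha_L=a_L/(96dM)$, where
$$a_L=\min_{L'\in\mathcal L}\ \omega_{L'}\max(1,t_L/t_{L'})\sqrt{\min(L/L',L'/L)}\le\omega_L.$$
Then
$$a_L^{-2}\le\sum_{L'}\omega_{L'}^{-2}\min(1,4^{L'-L})\max(L/L',L'/L).$$
Multiply by $L^{m+1}$ and sum over $L$. For fixed $L'$, the coefficient of $\omega_{L'}^{-2}$ is at most
$$\sum_{L\le L'}L^mL'+\sum_{L\ge2L'}L^{m+2}2^{-L}\le C(L')^{m+1}.$$
Lemma 1 gives (i).

For each $L'$, a geometric sum gives $\sum_La_L\min(1,t_{L'}/t_L)\le6\omega_{L'}$. Now let $0<t\le1$. Apply this bound to the terms with $t_L\le t$, using the largest such index as $L'$. Apply it to the terms with $t_L>t$, using the smallest such index. Assumption 1 then gives
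$$\sum_La_L\min(1,t/t_L)\le12\omega(t).$$
The partial derivatives of $u_L$ are bounded by $4\alpha_L/t_L$. With $t=\|x-y\|_\infty$, it follows that
$$|u(x)-u(y)|\le4d\sum_L\alpha_L\min(1,t/t_L)\le\frac{\omega(t)}{2M}\le\frac12\min\{1,\omega(t)\}.$$
Since $e^u/\int e^u\le e^{1/2}<2$, this proves (ii). ∎

We use the orthonormal tensor Haar basis, counting the constant function as part of level zero in each coordinate. Each basis function $e$ has a vector of levels $r\in\mathbb N_0^d$, called its shape. Write $|r|=\sum_ir_i$. At most $2^{d+|r|}$ basis functions have shape $r$.

The function $\varphi_e=2^{|r|/2}e^*$ is continuous and bounded by one. It is multilinear on the dyadic grid with mesh $2^{-r_i-1}$ in coordinate $i$. At any point, at most $2^d$ functions $\varphi_e$ of a given shape are nonzero.

For $L\in\mathcal L$, define
$$\mathcal R_L=\{r:\ k-2L<\max_ir_i\le k-L,\ \ |r|-\max_ir_i\le4L\}.$$
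These sets are disjoint, and $1\le\#\mathcal R_L\le CL^d$. Let $\mathcal E$ be the set of basis functions whose shapes lie in their union.

Put $D_e=\langle F_n-\hat F,e\rangle$ and $W_e=(P_n-P)e^*$. By Parseval's identity and Eq. (1),
$$G(\hat F,f)=\sum_eG_e,\qquad G_e=n^2E(2D_eW_e-D_e^2).$$
We always have $G_e\le n^2EW_e^2\le nP\{(e^*)^2\}$. Separating the omitted shapes with $\max_ir_i\ge k$ from the others gives
$$\sum_{e\notin\mathcal E}G_e\le Cn\sum_{r\notin\bigcup\mathcal R_L}2^{-|r|}\le Cn\Big(2^{-k}+\sum_L2^{2L-k}2^{-3L}\Big)\le C\omega(h)^{-2}.\tag{7}$$

**Proposition 3 (Arbitrary estimators).** Under Assumption 1, $\Gamma_n\le C\Lambda_{2d}$.

**Proof.** We may assume that $0\le\hat F\le1$. Consider the densities
$$f_\theta\propto\exp\Big(\sum_{e\in\mathcal E}\theta_ee^*\Big).$$
Give $\theta$ a prior density $\rho^2$, where $\rho$ is Lipschitz with compact support. The score for $\theta_e$ is $nW_e$. Put $R^2=\int E_\theta(D_e^2)\rho^2\,d\theta$. Integration by parts gives
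$$\int nE_\theta(D_eW_e)\rho^2\,d\theta=-2\int E_\theta(D_e)\,\rho\,\partial_e\rho\,d\theta\le2R\|\partial_e\rho\|.$$
Hence
$$\int G_e\,\rho^2\,d\theta\le4nR\|\partial_e\rho\|-n^2R^2\le4\|\partial_e\rho\|^2.\tag{8}$$

To construct the prior, divide $\mathcal E$ into groups indexed by $(L,i,I)$. Here the shape lies in $\mathcal R_L$, and $i$ is the first coordinate at which its maximum is attained. The interval $I\in\mathcal D_{\max(k-2L,0)}$ contains the support in coordinate $i$.

For one group, put $U=\sum_e\xi_e\varphi_e$. First let the $\xi_e$ be independent, with density $\cos^2(\pi\xi/2)$ on $[-1,1]$. The function $U$ is supported in the slab $x_i\in I$. There it is multilinear on a grid with at most $2^{L+1}$ intervals in coordinate $i$ and at most $2^{4L+1}$ in each other coordinate. Thus $\|U\|_\infty$ is attained at one of at most $2^{CL}$ fixed nodes.

At each node, $\sum_e\varphi_e^2\le CL^d$. Hoeffding's inequality and a union bound give
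$$\Pr(\|U\|_\infty\le s_L)\ge1/2,\qquad s_L=C_1L^{(d+1)/2},$$
for a suitable constant $C_1\ge1$.

Now replace the product density by the density proportional to $\rho_0^2$, where
$$\rho_0(\xi)=\min\{1,(2-\|U\|_\infty/s_L)_+\}\prod_e\cos(\pi\xi_e/2)$$
on the cube $|\xi_e|\le1$, and $\rho_0=0$ elsewhere. This function is Lipschitz, and $\|\rho_0\|^2\ge1/2$. Since $\|U\|_\infty$ is $1$-Lipschitz in each $\xi_e$, we have $\|\partial_e\rho_0\|\le1+\pi/2$. Under the new density, $\|U\|_\infty\le2s_L$ always holds.

Take the groups to be independent, and set
$$\theta_e=\frac{\alpha_L}{2ds_L}\,2^{|r|/2}\xi_e.$$
For fixed $(L,i)$, the functions $U$ of different groups are nonzero on disjoint sets. The part $u_L$ of $\sum_e\theta_ee^*$ with shapes in $\mathcal R_L$ therefore satisfies $\|u_L\|_\infty\le\alpha_L$. By Lemma 3(ii), the prior is supported on $\mathcal F_\omega$.

In the coordinates $\theta$, we have $\|\partial_e\rho\|^2\le C2^{-|r|}L^{d+1}\alpha_L^{-2}$. By Eqs. (7) and (8), the average gain is at most
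$$C\sum_L(\#\mathcal R_L)L^{d+1}\alpha_L^{-2}+C\omega(h)^{-2}\le C\Lambda_{2d}.$$
The smallest gain over $\mathcal F_\omega$ cannot exceed this average. ∎

**Proposition 4 (Linear estimators).** Under Assumption 1, $\Gamma_n^{\rm lin}\le C\Lambda_{2d-1}$.

**Proof.** We may assume that $K$ is square integrable, since otherwise the MISE at the uniform density is infinite.

For each $L$, independently choose a shape uniformly from $\mathcal R_L$. For $e$ of the chosen shape, set $\theta_e=\pm2^{-d}\alpha_L2^{|r|/2}$ with independent fair signs. Set the other coefficients equal to zero. The $\theta_e$, $e\in\mathcal E$, are centred and uncorrelated, with variances
$$\sigma_e^2=4^{-d}\alpha_L^22^{|r|}/\#\mathcal R_L.$$
Put $u=\sum_e\theta_ee^*$ and $\eta=u-\int u$. By Lemma 3(ii), $f=1+\eta\in\mathcal F_\omega$.

Fix $e\in\mathcal E$. By linearity, $D_e=P_n\gamma$ for some $\gamma\in L^2$. Hence
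$$G_e\le2n\operatorname{Cov}_f(\gamma,e^*)-n^2(P\gamma)^2.$$
Let $E_\Pi$ denote the prior expectation, and let $\operatorname{Cov}_1$ denote covariance under the uniform density. Put
$$R^2=E_\Pi\langle\gamma,\eta\rangle^2=\sum_{e'\in\mathcal E}\sigma_{e'}^2\operatorname{Cov}_1(\gamma,e'^*)^2.$$
Then $E_\Pi(P\gamma)^2\ge R^2$. Since $|e^*|\le2^{-|r|/2}\le1/\sigma_e$,
$$E_\Pi\operatorname{Cov}_f(\gamma,e^*)=\operatorname{Cov}_1(\gamma,e^*)-E_\Pi\big[\langle\gamma,\eta\rangle\langle e^*,\eta\rangle\big]\le2R/\sigma_e.$$
Thus $E_\Pi G_e\le4/\sigma_e^2$. The sum over $\mathcal E$ is at most $C\sum_LL^{2d}\alpha_L^{-2}$. Eq. (7) and Lemmas 1 and 3 complete the proof. ∎

### The beta kernel family

**Proposition 5 (Beta kernels).** Under Assumption 1, $\Gamma_n^{\rm beta}\le C\omega(h)^{-2}$. If $\omega(0+)=0$, then $a=b^2$ and $b=c_3h^2$, with a sufficiently small constant $c_3>0$, give a gain of at least $c\,\omega(h)^{-2}$ throughout $\mathcal F_\omega$.

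**Proof.** Let $Y=Y_x$ have independent coordinates with the beta distributions defining $\hat F_{a,b}(x)$. Their means and variances are
$$\mu_j=\frac{x_j+ab}{1+2ab},\qquad \operatorname{Var}(Y_j)=\mu_j(1-\mu_j)\tau^2,\qquad \tau^2=\frac1{1+2a+1/b}.$$
The bias is $\beta(x)=EF(Y)-F(x)$. With $Y'$ an independent copy of $Y$ and $p(x,y)=\Pr(Y_x\ge y)$, put
$$V(x)=EF(Y)-EF(Y\wedge Y')=\int p(x,y)\{1-p(x,y)\}f(y)\,dy.$$
Then $n\operatorname{Var}\hat F_{a,b}=(F+\beta)(1-F-\beta)-V$. Since $z(1-z)$ is $1$-Lipschitz on $[0,1]$,
$$\Big|G-n\int V+n^2\|\beta\|^2\Big|\le n\|\beta\|.\tag{9}$$
Moreover, $V\le M\sum_jE|Y_j-Y_j'|\le C\tau$.

We claim that some $f\in\mathcal F_\omega$ has $\|\beta\|\ge c\tau\omega(\tau)$. First let $\tau\le\tau_0$, where $\tau_0$ is a small constant, and put $q=\lceil d/\tau\rceil$. The two densities $1\pm(2\pi M)^{-1}\omega(1/q)\cos(2\pi qx_1)$ belong to $\mathcal F_\omega$. Their biases differ by
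$$\frac{\omega(1/q)}{2\pi^2Mq}\Big\{E\sin(2\pi qY_1)\prod_{j>1}\mu_j-\sin(2\pi qx_1)\prod_{j>1}x_j\Big\}.$$
On $[1/4,3/4]^d$, both beta parameters tend uniformly to infinity as $\tau\to0$. The normal limit of the beta distribution gives $|E\sin(2\pi qY_1)|\le e^{-3d^2}+o(1)$. Since $\mu_j\le3x_j$, the first term in braces is at most $\frac14\prod_{j>1}x_j$ in absolute value. As $\int_{1/4}^{3/4}\sin^2(2\pi qx)\,dx=1/4$, the expression in braces has norm at least $c$. This proves the claim in this case.

For $\tau>\tau_0$, let $\beta_1$ and $\beta_2$ be the biases for the CDFs $x_1\cdots x_d$ and $x_1^2x_2\cdots x_d$. On $[1/4,1/2]^d$,
$$\beta_2-x_1\beta_1=\{\mu_1(\mu_1-x_1)+\mu_1(1-\mu_1)\tau^2\}\prod_{j>1}\mu_j\ge c.$$
The claim follows by using either the uniform density or $1+\omega(1)(2x_1-1)/(2M)$.

For the density just found, Eq. (9) gives
$$G\le\tfrac12+n\tau\{C-cn\tau\omega(\tau)^2\}.$$
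If $\tau\ge h$, then $n\tau\omega(\tau)^2\ge\tau/h$. For every $\tau$, we therefore have $G\le\frac12+Cnh\le C\omega(h)^{-2}$.

Now suppose that $\omega(0+)=0$, $a=b^2$ and $b\to0$. Then $\tau\sim\sqrt b$ and $|\mu_j-x_j|\le b^3$. The gradient of $F$ is bounded and has modulus of continuity at most $C\omega$. A first-order expansion, with $\omega(t)\le\omega(\tau)(1+t/\tau)$, gives $|\beta|\le C\tau\omega(\tau)$.

Put $\epsilon=1/(4dM)$. The cube $[\epsilon,1-\epsilon]^d$ has probability at least $1/2$. For $y$ in this cube, consider the points $x$ with $|x_1-y_1|\le\tau$ and $x_j\ge1-\epsilon/2$ for $j>1$. The normal limit for $Y_1$ and Chebyshev's inequality for the other coordinates give $p(1-p)\ge c$ at these points. Hence $\int V\ge c\tau$, and Eq. (9) gives
$$G\ge n\tau\{c-C\omega(\tau)-Cn\tau\omega(\tau)^2\}.$$
For $b=c_3h^2$ with $c_3\le1$, we have $n\tau\omega(\tau)^2\le\sqrt{c_3}$. Taking $c_3$ small gives $G\ge cnh=c\,\omega(h)^{-2}$. ∎

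## Results and Discussion

Propositions 1 to 5 together give the main result.

**Theorem 1 (Best guaranteed gain).** For every $d\ge1$ and every $\omega$ satisfying Assumption 1,
$$\Gamma_n\asymp\int_{h_n}^1\frac{\log^{2d}(t/h_n)}{t\,\omega(t)^2}\,dt,\qquad \Gamma_n^{\rm lin}\asymp\int_{h_n}^1\frac{\log^{2d-1}(t/h_n)}{t\,\omega(t)^2}\,dt,\qquad \Gamma_n^{\rm beta}\le\frac C{\omega(h_n)^2}.$$
The last bound has the exact order whenever $\omega(0+)=0$.

Table 1 evaluates the integrals by the substitution $t=he^s$. In its second row, we use
$$\gamma\lambda^{\gamma-1}s\le\lambda^\gamma-(\lambda-s)^\gamma\le\lambda^{\gamma-1}s,\qquad\lambda=\log(e/h)\asymp\log n.$$

**Table 1.** Orders of the best guaranteed gain. Division by $n^2$ gives the reduction in MISE.

| $\omega(t)$ | Beta kernels | Linear estimators | All estimators |
|---|---|---|---|
| $t^\gamma$, $0<\gamma\le1$ | $n^{2\gamma/(2\gamma+1)}$ | $n^{2\gamma/(2\gamma+1)}$ | $n^{2\gamma/(2\gamma+1)}$ |
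| $\exp\{-\log^\gamma(e/t)\}$, $0<\gamma<1$ | $nh_n$ | $nh_n(\log n)^{2d(1-\gamma)}$ | $nh_n(\log n)^{(2d+1)(1-\gamma)}$ |
| $\{\gamma+\log(e/t)\}^{-\gamma}$, $\gamma>0$ | $(\log n)^{2\gamma}$ | $(\log n)^{2\gamma+2d}$ | $(\log n)^{2\gamma+2d+1}$ |
| constant | $O(1)$ | $(\log n)^{2d}$ | $(\log n)^{2d+1}$ |

The class of densities bounded by a fixed $M_0>1$ lies between the classes with constant moduli $M_0-1$ and $M_0$. The last row therefore applies to it.

The assumptions in (7) make the density Lipschitz. The first row shows that, uniformly over a Lipschitz ball, no estimator can improve the order $n^{-4/3}$ of the reduction found there. This order does not depend on the dimension. For rougher classes, the following criterion decides whether the beta kernel can be beaten in order.

**Corollary 1 (Optimality of the beta kernel).** Under Assumption 1, the following statements are equivalent in every dimension:

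(a) $\Gamma_n^{\rm beta}\asymp\Gamma_n$;

(b) $\Gamma_n^{\rm lin}\asymp\Gamma_n$;

(c) there is $\kappa>1$ such that $\omega(\kappa t)\ge2\omega(t)$ for all sufficiently small $t$.

**Proof.** Beta kernel estimators are linear, so (a) implies (b).

Assume (b). Then $\Lambda_{2d}\le C_2\Lambda_{2d-1}$ for a constant $C_2$. The range $\log(t/h)>2C_2$ contributes at most half of $\Lambda_{2d-1}$, and hence $\Lambda_{2d-1}\le C\omega(h)^{-2}$. On the other hand, for fixed $\kappa>1$,
$$\Lambda_{2d-1}\ge\frac{(\log\kappa)^{2d}}{2d\,\omega(\kappa h)^2}.$$
A large $\kappa$ therefore gives $\omega(\kappa h_n)\ge2\omega(h_n)$ for all large $n$. Since $h_n/2\le h_{n+1}\le h_n$, statement (c) holds with $2\kappa$.

Finally, (c) implies $\omega(0+)=0$. It also implies $\omega(t)\ge c(t/h)^\gamma\omega(h)$ for $h\le t\le1$, with $\gamma=\log2/\log\kappa$. Thus $\Lambda_{2d}\le C\omega(h)^{-2}$, and Theorem 1 gives (a). ∎

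Whenever the beta kernel fails to attain the optimal order, every linear estimator fails as well, while $\hat F^{\max}$ attains it. These conclusions concern the worst case over $\mathcal F_\omega$, and the gain at an individual density can be larger. A beta kernel with a cross-validated bandwidth is nonlinear, so only the bound for arbitrary estimators applies to it. The estimator $\hat F^{\max}$ requires a large $L_0$, and we make no claim about its performance in small samples. The sharp constants and adaptation to an unknown modulus are not settled here.
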